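# Min-Max Optimality of Local Feedback on Dissipative Transport Networks with Uncertain Withdrawals and Curtailable Supply

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study closed-loop robust control of transient, friction-dominated flows on pipeline networks of arbitrary topology. The dynamics are nonlinear parabolic equations on the pipes, which include those of real gas in horizontal pipes. The nodal loads are known only to lie between time-dependent limits. Suppose that these loads are withdrawals, that supply enters through controllable stations, that stations can be turned down at no extra cost, and that the maximum allowed density is constant on each pipe-connected zone. We prove that the min-max problem over all causal policies, with compressor fuel cost and ratio and power limits, then has exactly the value of one deterministic problem. Local regulation of outlet pressure achieves this value, and an operator who knows the future has no better worst case.

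We also treat uncertainty in both injections and withdrawals, subject only to density and flow limits. If the dissipation law does not depend on density and the two extreme scenarios are separately feasible, local feedback serves every scenario within a density window twice as wide. We give variants for the ideal gas. No causal policy improves the factor two in general. Under the Small-Set Expansion Hypothesis, approximating the smallest window within any smaller factor is NP-hard, even for linear flows.

## I. Introduction

The theory of flows over time began with a planner who knows the whole problem in advance [1]. Optimal control of gas pipelines has inherited this premise: given the loads for the coming day, one computes compressor schedules that keep pressure within limits at least cost [2].

In operation the loads are uncertain, and the operator reacts to them as they appear. The decision variable is then a policy, which maps observed histories to actions. Such adjustable robust problems are NP-hard already for linear programs [3]. For gas networks they have been approached by restricting to the steady state [4], or to linear decision rules [5].

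Monotone systems theory [6] offers a different simplification. Following the steady-state analysis in [7], Zlotnik, Misra, Vuffray and Chertkov showed that discretized transient densities increase with the injections [8]. A fixed schedule of compression ratios is therefore feasible for a band of loads once it is feasible for the two extremes. They also observed that certain local feedback laws preserve this order. These results were extended to the partial differential equations (PDEs) in [9], [10], assuming that classical solutions exist. Sundar et al. [11] optimized over one family of monotone compressor policies in the steady state, as an inner approximation of the fully adjustable problem.

This work certifies a given schedule or feedback law. It leaves open how much is lost relative to the best policy, which could be centralized, history-dependent and non-monotone. It also does not control compressor power, which depends on flow as well as density.

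We answer both questions for the PDE model.

1. **Uncertain withdrawals (Theorem 4).** Nothing is lost, provided that supply is curtailable, stations can be turned down, and the density ceiling is constant on each zone. One plans for the largest withdrawals and uses the planned outlet densities as set points. In every scenario, each station then costs at most its planned amount at almost every instant.
2. **Uncertain injections and withdrawals (Theorem 5).** With only density and flow limits, at most a factor two in the density window is lost when the dissipation law does not depend on density. Related bounds hold for the ideal gas.
3. **Sharpness (Proposition 6 and Theorem 7).** Causality can force the factor two. Under the Small-Set Expansion Hypothesis, it is also NP-hard to estimate the best closed-loop window within a smaller factor.

We prove that the closed loop is well posed for bounded measurable loads, including flow reversal and stagnation.

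Outlet pressure regulation is standard practice, and our contribution is its optimality. The closest earlier construction is the nodal monitoring policy of [9], [10], which resets an out-of-band injection when its density reaches a precomputed envelope. Decentralized monotone policies are known to be throughput optimal in traffic-type networks [12]. Reduction to one extreme disturbance is known for monotone systems with one-sided state constraints [13], [14]. Here the state constraints are two-sided, and the actuator limits and costs couple flows to densities.

Section II sets up the model, and Section III proves a comparison inequality. Section IV constructs the feedback and establishes its monotonicity. Section V contains the results on robust control, and Section VI concludes.

## II. Dissipative Flows on Networks with Stations

Let $\Gamma=(\mathcal V,\mathcal E)$ be a finite graph of pipes. Pipe $e$ is an interval $[0,L_e]$ with cross-section $A_e>0$. Node $i$ has a volume $\mu_i\ge0$, which must be positive if no pipe meets $i$. Such an isolated node is a *vessel*. The volume measure $\mu$ equals $A_e\,dx$ on pipe $e$ and has mass $\mu_i$ at node $i$. The connected components of $\Gamma$ are called *zones*.

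The density $\rho$ is continuous at the nodes, where it has values $\rho_i$. Together with the mass flow $\phi$, it satisfies
$$A_e\partial_t\rho+\partial_x\phi=0,\qquad \phi+f_e(t,\rho,\partial_x\rho)=0 \tag{1}$$
on each pipe for $t\in[0,T]$. Throughout, $f_e(t,\rho,v)$ is continuous and nondecreasing in $v$, and for some $p>1$ and $c_0,C_0>0$,
$$c_0|v|^p\le f_e(t,\rho,v)\,v\le C_0|v|^p,\qquad |f_e(t,\rho,v)-f_e(t,\rho',v)|\le C_0|\rho-\rho'||v|^{p-1}. \tag{2}$$

**Remark 1.** For gas in a horizontal pipe with Darcy–Weisbach friction and a pressure law $P\in C^2$ with $P'>0$,
$$f_e=k_e\sqrt{\rho P'(\rho)}\;\operatorname{sgn}(v)|v|^{1/2}. \tag{3}$$
The gas is *ideal* if $P'$ is constant. Condition (2) holds with $p=3/2$ once the coefficient is frozen outside a compact interval of positive densities. Section V confines the density to explicit intervals, and we choose the compact interval to contain them.

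A *station* $c\in\mathcal C$ carries a flow $u_c(t)\ge0$ from its inlet $i(c)$ to its outlet $j(c)$. Each end is a node or an external *reservoir* of prescribed density. Stations represent compressors, regulators and supply points, and may lie on cycles. The compression ratio of [8] is $\rho_{j(c)}/\rho_{i(c)}$. A reversible actuator is a pair of opposed stations.

An idle station may still pass gas from high to low pressure. We describe this by a bounded continuous *free flow* $g_c(a,b)\ge0$, nondecreasing in the inlet density $a$ and nonincreasing in the outlet density $b$. We require
$$u_c\ge g_c(\rho_{i(c)},\rho_{j(c)}). \tag{4}$$
A station that can close has $g_c\equiv0$.

Node $i$ also receives an uncontrolled injection $q_i(t)$, which is negative for a withdrawal. Its total source is
$$r_i=q_i+\sum_{j(c)=i}u_c-\sum_{i(c)=i}u_c. \tag{5}$$
All loads, station flows and reservoir densities are bounded and measurable in time.

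Let $X$ be the space of continuous functions on $\Gamma$ that belong to $W^{1,p}$ on each pipe. With $X\subset L^2(\mu)\subset X^*$ and $p'=p/(p-1)$, set
$$\mathcal W=\{\rho\in L^p(0,T;X):\ \dot\rho\in L^{p'}(0,T;X^*)\}\subset C([0,T];L^2(\mu)).$$

**Definition 1 (Solution and plan).** A *solution* with sources $r$ is a function $\rho\in\mathcal W$ such that, for almost every $t$,
$$\langle\dot\rho,\psi\rangle+\sum_e\int_0^{L_e}f_e(t,\rho,\partial_x\rho)\,\partial_x\psi\,dx=\sum_{i\in\mathcal V}r_i\psi_i\qquad\forall\,\psi\in X. \tag{6}$$
A *plan* for $q$ is a pair $(\rho,u)$ that satisfies (4)–(6).

Equation (6) is the weak form of (1) with mass balance at the nodes. Since $\rho(t)$ is continuous for almost every $t$, inequalities between solutions also hold at the nodes for almost every $t$.

**Definition 2 (Policy).** Fix an initial state $\rho^0\in L^2(\mu)$ and a band $\mathcal Q=\{q:\underline q\le q\le\overline q\}$. A *policy* assigns to each $q\in\mathcal Q$ a plan for $q$ that starts at $\rho^0$. It is *causal* if, for every $t$, loads that agree on $[0,t]$ receive station flows that agree on $[0,t]$. A policy that need not be causal is called *clairvoyant*.

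## III. Comparison of Flows with Nodal Sources

We need an $L^1$ comparison inequality of the kind familiar for degenerate parabolic equations [15]. Pressure regulators can hold two different solutions at the same nodal density for a whole interval of time. It is therefore essential that the weight at such a node can be chosen freely. We obtain this freedom from a shifted test function, a device used in [16].

**Lemma 1 (Comparison with free weights).** *Let $\rho^1,\rho^2$ be solutions with bounded sources $r^1,r^2$. Put $w=\rho^1-\rho^2$ and $E(t)=\int w(t)_+\,d\mu$. Let $\chi_i:[0,T]\to\{0,1\}$ be any measurable functions with $\chi_i=1$ where $w_i>0$ and $\chi_i=0$ where $w_i<0$. Then*
$$E(t)\le E(0)+\int_0^t\sum_i\chi_i\,(r_i^1-r_i^2)\,ds. \tag{7}$$
*The same holds if the right side of (6) for $\rho^2$ has an additional term $\int\sigma\psi\,d\mu$ with bounded $\sigma\ge0$.*

*Proof:* Choose a smooth nondecreasing $h$ with $h=0$ on $(-\infty,0]$ and $h=1$ on $[1,\infty)$, and let $\Psi(s)=\int_0^sh$. Fix $\xi\in X$ that is affine on each pipe and has nodal values in $\{0,1\}$. Test the difference of the two equations with
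$$\psi^\varepsilon=h(w/\varepsilon+\xi)\ge0.$$
The term containing $\sigma$ has a favorable sign, and we discard it.

Because $C^1([0,T];X)$ is dense in $\mathcal W$, the chain rule gives
$$\langle\dot w,\psi^\varepsilon\rangle=\frac{d}{dt}\int\varepsilon\Psi(w/\varepsilon+\xi)\,d\mu.$$
The integral on the right tends to $E(t)$ uniformly as $\varepsilon\to0$.

Next let $F=f_e(t,\rho^1,\partial_x\rho^1)-f_e(t,\rho^2,\partial_x\rho^2)$. Monotonicity of $f_e$ and (2) give
$$F\,\partial_xw\ge-C_0|w|\,|\partial_x\rho^2|^{p-1}|\partial_xw|.$$
Almost everywhere on $\{w=0\}$ we have $\partial_xw=0$, and hence $F=0$. Also $\partial_x\psi^\varepsilon=0$ where $|w|>\varepsilon$. Therefore
$$F\,\partial_x\psi^\varepsilon\ge-\|h'\|_\infty\,\mathbf 1_{\{0<|w|\le\varepsilon\}}\Big(C_0|\partial_x\rho^2|^{p-1}|\partial_xw|+|F||\partial_x\xi|\Big).$$
The bracket is integrable in space and time, so the integral of the right side tends to zero.

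At node $i$, $\psi_i^\varepsilon$ tends to $\chi_i^\xi=\mathbf 1_{\{w_i>0\}}+\xi_i\mathbf 1_{\{w_i=0\}}$. Put $G_\xi=\sum_i\chi_i^\xi(r_i^1-r_i^2)$. Integrating over an arbitrary time interval and letting $\varepsilon\to0$ shows that $E(t)-\int_0^tG_\xi$ is nonincreasing.

It follows that $E$ is differentiable almost everywhere and that $E(t)-E(0)\le\int_0^tE'$. Moreover, $E'\le G_\xi$ almost everywhere, simultaneously for the finitely many $\xi$. At each time take the $\xi$ with nodal values $\chi_i(t)$. Then $\chi^\xi(t)=\chi(t)$, and (7) follows. $\Box$

## IV. Monotonicity of Set-Point Feedback

Let $H$ be the step function with its jump filled in: $H(s)=\{0\}$ for $s<0$, $H(0)=[0,1]$, and $H(s)=\{1\}$ for $s>0$.

**Definition 3 (Set-point feedback).** Take two flow schedules $u^-(t),u^+(t)\ge0$ and bounded measurable set points $\hat\rho_i(t)$. Each node has a signal
$$\theta_i\in H(\rho_i-\hat\rho_i), \tag{8}$$
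and each reservoir has the signal $\theta=1$. At time $t$, station $c$ senses its outlet $k=j(c)$ if $u_c^-\ge u_c^+$, and its inlet $k=i(c)$ otherwise. With $g_c$ evaluated at the current densities, it delivers
$$u_c=(1-\theta_k)\max\{u_c^-,g_c\}+\theta_k\max\{u_c^+,g_c\}. \tag{9}$$

This is an ideal pressure regulator whose flow saturates at the two scheduled values. It has no memory and no measurement of remote loads. The flow (9) satisfies (4). By the choice of the sensed end, it also has the following property.

> **(M)** $u_c$ is nondecreasing in $\rho_{i(c)}$ and $\theta_{i(c)}$, and nonincreasing in $\rho_{j(c)}$ and $\theta_{j(c)}$.

**Proposition 2 (Well-posedness and monotonicity).** *For every bounded $q$ and every initial state in $L^2(\mu)$, the closed loop (5), (6), (8), (9) has a solution. Any two solutions, with loads $q^1$ and $q^2$, satisfy*
$$\int(\rho^1-\rho^2)_+(t)\,d\mu\le\int(\rho^1-\rho^2)_+(0)\,d\mu+\int_0^t\sum_i(q_i^1-q_i^2)_+\,ds. \tag{10}$$
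*In particular, the density is unique and the feedback defines a causal policy. Inequality (10) remains true if the first solution uses $\theta=0$ at the reservoirs, or if the second has an additional source $\sigma\ge0$ as in Lemma 1.*

*Proof:* **Comparison.** At a node, set $\chi_i=1$ if $\rho_i^1>\rho_i^2$, or if $\rho_i^1=\rho_i^2$ and $\theta_i^1>\theta_i^2$. Set $\chi_i=0$ otherwise, and also at the reservoirs. Since $H$ is monotone,
$$\chi_i=1\ \Rightarrow\ \rho_i^1\ge\rho_i^2,\ \theta_i^1\ge\theta_i^2,\qquad\quad \chi_i=0\ \Rightarrow\ \rho_i^1\le\rho_i^2,\ \theta_i^1\le\theta_i^2.$$
The second implication also holds at a reservoir, whether $\theta^1$ is $0$ or $1$ there. By (5),
$$\sum_i\chi_i(r_i^1-r_i^2)=\sum_i\chi_i(q_i^1-q_i^2)+\sum_c(\chi_{j(c)}-\chi_{i(c)})(u_c^1-u_c^2).$$
If $\chi_{j(c)}=1$ and $\chi_{i(c)}=0$, then (M) gives $u_c^1\le u_c^2$. If $\chi_{j(c)}=0$ and $\chi_{i(c)}=1$, it gives $u_c^1\ge u_c^2$. Thus every station term is nonpositive, and Lemma 1 yields (10) with both variants.

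**The frozen problem.** Let $Y=L^p(0,T;C(\Gamma))$. The sources produced by (5) and (9) obey a fixed bound $|r_i|\le R$. For such $r$ and for $z\in Y$, replace $f_e(t,\rho,\partial_x\rho)$ in (6) by $f_e(t,z,\partial_x\rho)$.

The resulting operator from $X$ to $X^*$ is measurable in time, monotone, continuous, and of growth $p-1$. It is coercive for the seminorm $\|\partial_x\rho\|_p$, which together with the $L^2(\mu)$ norm gives the norm of $X$. Under these conditions the Cauchy problem has a unique solution $S(z,r)\in\mathcal W$ [17, Prop. III.4.1]. Testing with this solution gives
$$\tfrac12\tfrac{d}{dt}\|\rho\|_{L^2(\mu)}^2+c_0\|\partial_x\rho\|_p^p\le CR\big(\|\rho\|_{L^2(\mu)}+\|\partial_x\rho\|_p\big).$$
This estimate and the equation place all $S(z,r)$ in one ball of $\mathcal W$. The embedding $X\subset C(\Gamma)$ is compact. By the Aubin–Lions lemma, the closure $K$ of that ball in $Y$ is compact and convex.

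We claim that $S$ is continuous when $z^n\to z$ in $Y$ and $r^n\to r$ weakly-$*$. Put $\rho=S(z,r)$ and $w^n=S(z^n,r^n)-\rho$. Testing with $w^n$ and using monotonicity gives
$$\tfrac12\|w^n(t)\|_{L^2(\mu)}^2\le\|f(\cdot,z^n,\partial_x\rho)-f(\cdot,z,\partial_x\rho)\|_{p'}\|\partial_xw^n\|_p+\int_0^t\sum_i(r_i^n-r_i)w_i^n\,ds,$$
with space-time norms on the right. The first term tends to zero by dominated convergence. The second tends to zero because the traces $w_i^n$ lie in a compact subset of $L^1(0,T)$. By compactness of $K$, $w^n\to0$ in $Y$.

**Existence.** Let $\Theta$ be the set of measurable maps $\theta:[0,T]\to[0,1]^{\mathcal V}$. It is convex, and is compact and metrizable in the weak-$*$ topology. Let $r(z,\theta)$ be given by (5) and (9) with densities $z$. It is affine in $\theta$, with bounded coefficients that are continuous in the nodal values of $z$. Hence $(z,\theta)\mapsto r(z,\theta)$ is weak-$*$ continuous. Consider the set-valued map
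$$(z,\theta)\ \mapsto\ \{S(z,r(z,\theta))\}\times\{\theta'\in\Theta:\ \theta_i'\in H(z_i-\hat\rho_i)\text{ a.e., for all }i\}$$
on $K\times\Theta$. Its values are nonempty and convex. Its graph is closed, because the condition on $\theta'$ is equivalent to
$$\int_0^T\theta_i'\,(z_i-\hat\rho_i)\,dt=\int_0^T(z_i-\hat\rho_i)_+\,dt\qquad\text{for all }i.$$
Such a map on a compact convex subset of a locally convex space has a fixed point [18]. The fixed point solves the closed loop.

**Causality.** By (10), the loads on $[0,t]$ determine $\rho$ on $[0,t]$, and then (6) determines $r$ there. This determines $u$ unless the stations form a cycle among themselves, counting all reservoirs as one node. In general, the signals consistent with (5), (8) and (9) at a given time form a nonempty polytope with measurable data. Its point of least norm gives a causal choice of $u$. $\Box$

The results below hold for every closed-loop solution, whichever choice is made in the last step. Taking $u^-=u^+$ and $g_c\equiv0$ also shows that (6) is uniquely solvable for prescribed sources.

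**Theorem 3 (Two ordered plans define a robust feedback).** *Let $(\rho^-,u^-)$ and $(\rho^+,u^+)$ be plans for loads $q^-$ and $q^+$, and choose set points with $\rho_i^-\le\hat\rho_i\le\rho_i^+$. Under the feedback (8)–(9),*
$$q^-\le q\le q^+\ \text{ and }\ \rho^-(0)\le\rho^0\le\rho^+(0)\qquad\Longrightarrow\qquad\rho^-\le\rho\le\rho^+.$$
*The upper plan may have an additional source $\sigma\ge0$ as in Lemma 1. If $g_c\equiv0$, then $u_c$ lies between $u_c^-$ and $u_c^+$.*

*Proof:* By (4), the lower plan satisfies (8)–(9) with $\theta\equiv0$ at all nodes and reservoirs. The upper plan satisfies them with $\theta\equiv1$. Apply (10) to the pairs $(\rho^-,\rho)$ and $(\rho,\rho^+)$. The last assertion is read off from (9). $\Box$

**Remark 2.** The two plans may use unrelated controls, whereas those in [8] share one ratio schedule. Suppose that $g_c\equiv0$ and that the constraints are interval bounds on densities and station flows. If any order-preserving policy is robustly feasible, its responses to $\underline q$ and $\overline q$ are ordered feasible plans. By Theorem 3, a set-point feedback is then robustly feasible too.

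## V. Application to Closed-Loop Robust Control

We now compare set-point feedback with all policies, whether or not they preserve order.

### A. Local Feedback is Optimal for Uncertain Withdrawals

Consider the density constraint
$$\rho_{\min}(t,x)\le\rho(t,x)\le M \tag{11}$$
and the cost
$$J(\rho,u)=\int_0^T\sum_c\ell_c\big(t,u_c,\rho_{i(c)},\rho_{j(c)}\big)\,dt+\Phi(\rho(T)). \tag{12}$$
We set $J=+\infty$ if (11) fails.

The functions $\ell_c$ are Borel with values in $[0,+\infty]$, where $+\infty$ marks a forbidden operating point. The terminal cost $\Phi$ takes values in $[0,+\infty]$ and is nonincreasing in the density. It can, for example, require that the stored mass be restored. No convexity or continuity is assumed. Let $J^*(q)$ be the infimum of $J$ over plans for $q$ that start at $\rho^0$.

**Definition 4 (Turn-down property).** Station $c$ can be *turned down* if
$$\ell_c(t,g_c(a,b),a,b)=0, \tag{13}$$
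$$\ell_c(t,y',a',b)\le\ell_c(t,y,a,b)\quad\text{whenever } a'\ge a\text{ and }g_c(a',b)<y'\le y. \tag{14}$$

Thus idling is free. At a fixed outlet density, a smaller flow from a higher inlet density costs no more.

**Remark 3.** The following stations can be turned down.

- A station that can throttle and close, with the usual power $\eta\,y\,((b/a)^\gamma-1)_+$ as its cost, and with upper limits on flow, ratio and power while it runs.
- An ideal-gas compressor that cannot throttle, in series with a check valve and a resistance $\beta>0$. Its ratio $\alpha\ge1$ satisfies $\alpha^2a^2=b^2+\beta y^2$ when $y>0$. Its free flow is $\sqrt{(a^2-b^2)_+/\beta}$ on the density range of interest. Its cost is $\eta\,y(\alpha^\gamma-1)$, with upper limits on ratio and power.
- A supply point that can close, with a cost that is nondecreasing in the flow and zero at zero flow.
- A station with an arbitrary operating map, including surge limits and discrete units, that can stop at no cost and has an inlet throttle and a recycle valve. It can deliver the smaller flow in (14) while keeping its machines at the original operating point.

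**Theorem 4 (Exact reduction to one scenario).** *On an arbitrary network, assume that*

1. *the uncontrolled loads are withdrawals, that is, $\overline q\le0$;*
2. *the ceiling $M$ is constant in time and on each zone, and all free flows vanish in the state $\rho=M$;*
3. *every station can be turned down.*

*Then*
$$\inf_{\text{causal policies}}\ \sup_{q\in\mathcal Q}J\;=\;\inf_{\text{clairvoyant policies}}\ \sup_{q\in\mathcal Q}J\;=\;J^*(\underline q). \tag{15}$$
*More precisely, let $(\rho^-,u^-)$ be any plan for $\underline q$ that starts at $\rho^0$ and has finite cost. Apply the set-point feedback with $\hat\rho=\rho^-$ and $u^+=0$. For every $q$ with $\underline q\le q\le0$, the closed loop satisfies $\rho^-\le\rho\le M$. At almost every time, each station either idles ($u_c=g_c$) or satisfies*
$$u_c\le u_c^-,\qquad\rho_{i(c)}\ge\rho_{i(c)}^-,\qquad\rho_{j(c)}=\rho_{j(c)}^-. \tag{16}$$
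*In both cases its running cost is at most the planned one.*

*Proof:* By (2), $f_e(t,\rho,0)=0$. Assumption 2 therefore makes $(\rho^+,u^+)=(M,0)$ a plan for the load $q^+=0$. Since the lower plan has finite cost, $\rho^-\le M$. Theorem 3 gives $\rho^-\le\rho\le M$, so (11) holds.

Since $u^-\ge0=u^+$, every station senses its outlet, and (9) becomes
$$u_c=g_c+(1-\theta_{j(c)})(u_c^--g_c)_+.$$
Suppose that $u_c>g_c$. Then $u_c\le u_c^-$ and $\theta_{j(c)}<1$. The latter shows that $j(c)$ is a node and, by (8), that $\rho_{j(c)}\le\rho_{j(c)}^-$. Together with $\rho\ge\rho^-$, this proves (16).

The bound on the running cost follows from (13) for an idle station, and from (14) otherwise. Since $\Phi$ is nonincreasing, $J(\rho,u)\le J(\rho^-,u^-)$.

By Assumption 1 this bound covers all of $\mathcal Q$, and the feedback is causal by Proposition 2. Hence the first quantity in (15) is at most the third. The second is at most the first, because it allows more policies. The third is at most the second, because every policy must supply a plan for $\underline q$. $\Box$

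An optimal deterministic plan thus yields an optimal causal policy. A suboptimal plan, such as a local optimum of the deterministic problem, yields a robust policy with no additional loss.

The proof applies to any uncertainty set between $\underline q$ and $0$ that contains $\underline q$, including unions of withdrawal intervals as in [8]. It also shows that $J^*$ is nonincreasing on $\{q\le0\}$. Under Assumptions 2 and 3, reducing withdrawals never makes transient operation infeasible or more expensive, even on a meshed network.

**Remark 4 (Gain over fixed ratios).** Take $n$ identical ideal-gas pipes in series, each preceded by a compressor. Feed them from a reservoir of fixed density, and withdraw $d\in[0,\overline d]$ at the far end. Require $m\le\rho\le M$. In stationary flow, $\rho^2$ falls by $\beta d^2$ along each pipe, for a constant $\beta>0$.

Suppose that all stationary scenarios share the same ratios. The quotient of $\rho^2$ at full load by $\rho^2$ at zero load starts at $1$ and is continuous across compressors. It falls by at least $\beta\overline d^2/M^2$ in each pipe and must end at or above $m^2/M^2$. Hence $n\beta\overline d^2\le M^2-m^2$.

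If the ratio $M/m$ is available, the stationary plan with all outlets at $M$ needs only $\beta\overline d^2\le M^2-m^2$. Theorem 4 makes this plan robust, so the guaranteed capacity is larger by a factor of at least $\sqrt n$.

### B. Two-Sided Uncertainty and the Density Window

We now allow uncontrolled injections and study feasibility. From here on, $g_c\equiv0$ and the only constraints are
$$m\le\rho\le M,\qquad0\le u_c\le\overline u_c(t), \tag{17}$$
with constants $0<m<M$. As in the optimal control problem of [8], there is no separate ratio limit.

Plans for the two extreme loads need not be ordered. A clairvoyant operator fills a zone before a large withdrawal and drains it before a large injection. The next theorem restores the order by raising one of the plans.

**Theorem 5 (Two separate scenarios suffice in a wider window).** *Suppose that $\underline q$ and $\overline q$ have plans $(\rho^-,u^-)$ and $(\rho^+,u^+)$ that start at $\rho^0$ and satisfy (17). In each case below, a feedback with the constant set point $\hat\rho\equiv M$ keeps $m\le\rho\le M'$ for all $q\in\mathcal Q$.*

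*(a) If the laws $f_e$ do not depend on $\rho$, then $M'=2M-m$, and the flow limits are respected.*

*(b) For an ideal gas with $\overline q\ge0$, we may take $M'=M^2/m$. The flows satisfy $u_c\le(M/m)\overline u_c$.*

*(c) For an ideal gas and any band, suppose that $\partial_t\rho^+$ is bounded and that $\partial_t\rho^+\le\lambda(t)\rho^+$ for a bounded $\lambda\ge0$. With $\Lambda=\int_0^T\lambda\,dt$, we may take*
$$M'^2=M^2+e^{\Lambda}(M^2-m^2),$$
*and the flow limits are respected.*

*Proof:* In each case we construct an upper plan with density $\tilde\rho\in[M,M']$, for a load that is at least $\overline q$. Since $\rho^-\le M$ and $\rho^0\le M$, Theorem 3 then gives all the claims.

(a) Adding a constant to the density preserves (6). Take $\tilde\rho=\rho^++M-m$ with flows $u^+$.

(b) The ideal-gas law is positively homogeneous of degree one in $(\rho,v)$. With $R=M/m$, the pair $(R\rho^+,Ru^+)$ is therefore a plan for $R\overline q\ge\overline q$.

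(c) Put
$$\kappa(t)=(M^2-m^2)\exp\int_0^t\lambda\,ds,\qquad\tilde\rho=\sqrt{(\rho^+)^2+\kappa}\ \in[M,M'].$$
The ideal-gas flow depends only on $\partial_x(\rho^2)$, so $\tilde\rho$ and $\rho^+$ have the same pipe flows. Thus $(\tilde\rho,u^+)$ is a plan for $\overline q$ with the additional bounded source $\sigma=\partial_t(\tilde\rho-\rho^+)$. Since $\kappa\ge2\rho^+(\tilde\rho-\rho^+)$,
$$\tilde\rho\,\sigma=\tfrac12\lambda\kappa-(\tilde\rho-\rho^+)\,\partial_t\rho^+\ge\lambda\Big(\tfrac12\kappa-\rho^+(\tilde\rho-\rho^+)\Big)\ge0.\qquad\Box$$

Part (a) doubles the density window, and part (b) doubles the window in $\log\rho$. Neither bound depends on the network or the horizon. Part (b) includes capacity bookings, in which each user may inject or withdraw any amount between zero and a contracted limit. Every robustly feasible policy, even a clairvoyant one, supplies the two plans that (a) and (b) require.

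### C. The Factor Two Cannot be Improved

The first obstruction is the lack of information about the future.

**Proposition 6 (Cost of causality).** *For any $0<m<M$ there are a network and a band containing $0$ such that every load in the band has a plan satisfying (17), but every causal policy that respects the flow limits and keeps $\rho\ge m$ reaches density at least $2M-m$ for some load.*

*Proof:* Let $W=M-m$ and $T=2$. Take one vessel of unit volume with $\rho^0=m$. Connect it to a reservoir by two opposed stations, with flow limit $W$ on $[0,1]$ and $0$ afterwards. Let $q=0$ on $[0,1]$ and $|q|\le W$ on $(1,2]$.

The primitive of any such load has oscillation at most $W$. Some level $\rho(1)\in[m,M]$ therefore keeps the density in $[m,M]$ on $[1,2]$, and every such level can be reached. A causal policy must use the same $\rho(1)$ for the two extreme loads. Its two final densities then differ by $2W$. $\Box$

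This network has no pipes, so it is an instance for every dissipation law. Theorem 5(a) is thus sharp, and the ceiling in Theorem 5(b) is within $(M-m)^2/m$ of the lower bound.

The second obstruction is computational. Fix $m$, and let $W_2$ be the infimum of the widths $M-m$ for which both extremes are feasible. Under Theorem 5(a), the corresponding infimum for causal policies lies in $[W_2,2W_2]$. For linear laws, $W_2$ is determined by two convex problems. We show that a better estimate is hard to obtain.

The Small-Set Expansion Hypothesis (SSEH) [19] concerns the fraction of the edges at a vertex set that leave the set. It asserts that for every $\eta>0$ there is $\delta>0$ for which the following two cases are NP-hard to distinguish in regular graphs. In one, some set containing a fraction $\delta$ of the vertices has expansion at most $\eta$. In the other, all such sets have expansion at least $1-\eta$. We use the following consequence.

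**Gap problem** (Raghavendra, Steurer and Tulsiani [20]). *Assume SSEH and fix a rational $\eta\in(0,1/6)$. Consider undirected graphs with rational edge capacities and positive rational vertex weights $\omega_a$ of sum one. It is NP-hard to distinguish*

- *the sparse case: some set $S$ with $\omega(S)=1/2$ has cut capacity at most $\eta$;*
- *the expanding case: every set $S$ with $\eta\le\omega(S)\le1-\eta$ has cut capacity at least $1$.*

This is Theorem 3.5 of [20] with two parts, after rescaling the capacities. For arbitrarily small $\delta$, that theorem separates a bisection of weight $O(\delta)$ from a lower bound $c_\eta\sqrt\delta$ on all the cuts in question.

**Theorem 7 (Hardness below the factor two).** *Assume SSEH and fix $\varepsilon>0$. Consider networks with linear dissipation laws and constant rational data, in which $M-m=1$ and both extreme loads have plans satisfying (17). It is NP-hard to distinguish the following cases.*

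*(A) A causal policy satisfies (17) for every $q\in\mathcal Q$.*

*(B) For some $q\in\mathcal Q$, no plan from $\rho^0$ that respects the flow limits keeps the density in an interval of length $2-\varepsilon$.*

*Proof:* **Construction.** Given an instance of the gap problem, form a star of pipes with hub $o$ and one leaf for each vertex $a$. Pipe $a$ runs from $x=0$ at the leaf to $x=1$ at the hub. It has cross-section $\omega_a$ and law $f_a=\omega_a\,\partial_x\rho$. The nodes of the star have no volume. Add two vessels $z_1,z_2$ of unit volume, and the following stations:

- two opposed stations for each graph edge, with the edge capacity as their limit;
- stations $a\to z_1$ and $z_2\to a$ for all $a$, and one station $z_1\to z_2$, each with limit $2\eta$;
- two opposed stations between the hub and a reservoir, with limit $1$.

The band is $|q_a|\le\omega_a$ at the leaves, with no other loads. Set $[m,M]=[1,2]$, $\rho^0=3/2$ and $T=1/\eta$.

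**Proportional loads are feasible.** Suppose that each leaf has net source $\omega_ay(t)$ with $|y|\le1$, that the vessels have net source zero, and that the hub exports $y(t)$. Every pipe then has density $3/2+\zeta$, where
$$\partial_t\zeta=\partial_x^2\zeta,\qquad-\partial_x\zeta(t,0)=-\partial_x\zeta(t,1)=y(t),\qquad\zeta(0,\cdot)=0.$$
By uniqueness, $\zeta$ is odd about $x=1/2$ and vanishes there. Comparison with $\pm(1/2-x)$ on $[0,1/2]$ gives $|\zeta|\le1/2$, so the density lies in $[1,2]$. In particular, both extreme loads are feasible using only the hub stations.

**The expanding case implies (A).** At each time let $y=\sum_aq_a$ and $b_a=q_a-\omega_ay$. It suffices to route the supplies $b_a$, whose sum is zero, through the stations among the leaves and vessels. By Gale's theorem [21], this is possible if the supply of every node set is at most the capacity leaving it.

Consider a node set whose leaves form $S$. Its supply is
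$$b(S)=(1-\omega(S))\,q(S)-\omega(S)\,q(S^c)\le2\,\omega(S)(1-\omega(S)).$$
There are three cases.

- If $S$ or $S^c$ is empty, the supply is zero.
- If $\eta\le\omega(S)\le1-\eta$, the supply is at most $1/2$, and the edge stations provide capacity at least $1$.
- Otherwise the supply is at most $2\eta$. A path $a\to z_1\to z_2\to a'$ with $a\in S$ and $a'\notin S$ leaves the set, which provides capacity $2\eta$.

Choosing the routing of least norm at each time gives a causal policy with proportional leaf sources.

**The sparse case implies (B).** Let $s_a=1$ on the sparse bisection $S$ and $s_a=-1$ off it. Take the constant load $q_a=s_a\omega_a$, and suppose that a plan within the flow limits keeps the density in an interval of length $W$.

In (6), use $\psi=s_a(1-x)$ on pipe $a$, $\psi=1$ at $z_1$, and $\psi=-1$ at $z_2$. Writing $\psi=0$ at the reservoir, we obtain
$$\frac{d}{dt}\int\rho\,\psi\,d\mu=1-\sum_as_a\omega_a(\rho_a-\rho_o)+\sum_cu_c\big(\psi_{j(c)}-\psi_{i(c)}\big).$$
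Since $\omega(S)=1/2$, the first sum is at most $W/2$. In the second sum, only the stations from $S$ to $S^c$ and the station $z_1\to z_2$ can contribute negatively. Their limits total at most $3\eta$, so this sum is at least $-6\eta$.

Because $\int|\psi|\,d\mu\le3$, integration over $[0,1/\eta]$ gives
$$3W\ge\frac1\eta\Big(1-6\eta-\frac W2\Big),\qquad\text{that is,}\qquad W\ge2\,\frac{1-6\eta}{1+6\eta}.$$
For small $\eta$ this exceeds $2-\varepsilon$. The construction takes polynomial time, which completes the reduction. $\Box$

## VI. Conclusions

Any two ordered plans of a dissipative transport network can be joined by a well-posed, local, monotone feedback. For uncertain withdrawals with curtailable supply, zone-wise constant ceilings and stations that can be turned down, this feedback reduces closed-loop min-max control exactly to one deterministic problem. The reduction includes fuel costs and compressor operating limits.

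For two-sided uncertainty with only density and flow limits, the same feedback loses at most a factor two in the window when the dissipation law does not depend on density. This factor is sharp for causal policies. Under SSEH, approximating the best window within a smaller factor is NP-hard.

The deterministic problem in Theorem 4 remains nonconvex in general. Our model omits fluid inertia and station constraints that couple different times, such as ramp limits and start-up costs. It remains open whether ideal-gas networks admit a bound like Theorem 5(b), independent of the horizon, for arbitrary bands.
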